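# Telling Jumps from Reversible Diffusion at a Fixed Sampling Interval: Uniform Tests Exist Only up to Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a stationary series observed at a fixed interval can refute a diffusion model. State spaces are compact and coefficients are smooth and elliptic, but no bound on the coefficients or on the mixing rate is imposed. The alternatives are reversible jump-diffusions with an elliptic diffusion part and a bounded jump intensity. Let $d\le 2$. If such an alternative has dimension larger than $d$, or has dimension $d$ and jumps, finitely many of its canonical variates violate a moment inequality which holds for every measurable function of every $d$-dimensional reversible diffusion. The inequality comes from Euler's formula. We deduce, nonconstructively, a test whose level is guaranteed in finite samples and which is consistent against all these alternatives. For $d\ge3$, no test has power above its size against any of the alternatives. The same failure occurs from dimension two on if the null hypothesis allows irreversible diffusions.

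**Keywords :** Nonlinear Canonical Analysis, Diffusion Equations, Jumps, Reversibility, Testability, Planar Graphs.

**Classification JEL :** C12, C14, C32.

## 1 Introduction

Continuity of paths leaves traces in discretely sampled scalar series. The transition density of a scalar diffusion is totally positive (see [13, Karlin-McGregor (1959)], [1, Aït-Sahalia (2002)]), and its eigenfunctions oscillate in a prescribed way (see [11, Hansen-Scheinkman-Touzi (1998)]). These facts hold whatever the drift and the volatility. [7, Darolles-Florens-Gouriéroux (1998)] use the shape of the canonical variates, together with reversibility, to reject the whole class of scalar diffusions for a series of returns. In several dimensions, spectral methods provide moment conditions, embeddability conditions and estimators (see [10, Hansen-Scheinkman (1995)], [8, Florens-Renault-Touzi (1998)], [5, Chen-Hansen-Scheinkman (2009)], [14, Nickl (2024)], [2, Alberti-Barnes-Jambhale-Nickl (2024)]). However, the scalar diagnostics rest on the order of the real line. We know of no earlier test which separates jumps from multivariate diffusion without prior bounds on the coefficients.

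In this paper, we determine the dimensions in which such a test exists, for compact state spaces and reversible elliptic alternatives with bounded jump intensity. The closest results come from homogenization theory. In dimension three, diffusion energies can approximate nonlocal energies (see [4, Camar-Eddine-Seppecher (2002)]) and the Laplacians of finite graphs (see [6, Colin de Verdière (1987)]). In dimension two, [3, Briane-Casado-Díaz (2007)] exclude nonlocal limits under a common lower bound on the ellipticity. Our main theorem needs no such bound. It also lets the state space and the stationary density vary, and allows the diffusion to be hidden behind an arbitrary measurable map.

In section 2, we derive a restriction on the canonical decomposition in dimensions one and two, and show that it disappears in dimension three. Section 3 turns the restriction into a test which needs no mixing condition, and gives the impossibility results. Section 4 applies them to the detection of jumps and to the number of latent factors. The longer proofs are gathered in the appendices.

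## 2 Canonical Analysis and the Dimension of a Diffusion

### 2.1 The models

A *state space* of dimension $d$ is either a flat $d$-torus or the closure of a bounded connected open subset of $\mathbf R^d$ with smooth boundary. A *diffusion* on a state space $S$ is a stationary Markov process with generator

$$
\rho^{-1}\left[\operatorname{div}(A\nabla u)+J\cdot\nabla u\right],
$$

and with the reflecting condition $A\nabla u\cdot n=0$ on $\partial S$. Here $\rho>0$ is the stationary density, $A$ is symmetric positive definite, and $J$ is divergence free and tangent to the boundary. All three are smooth, and the instantaneous variance is $2A/\rho$. The diffusion is *reversible* if $J=0$, which is automatic on an interval. We write

$$
\Gamma(u,v)=\nabla u'A\nabla v,\qquad \Gamma(u)=\Gamma(u,u).
$$

The observations $X_0,X_1,\dots$ take values in a given state space $M$ of dimension $m$. We consider three null hypotheses:

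1. $\mathcal R_d$: $X_t=g(Y_t)$, where $Y$ is any reversible diffusion on any state space $S$ of dimension $d$, and $g:S\to M$ is any Borel map;
2. $\mathcal R^{obs}$: $X$ is a reversible diffusion on $M$, so that $\mathcal R^{obs}\subset\mathcal R_m$;
3. $\mathcal D^{obs}$: $X$ is a diffusion on $M$, reversible or not.

The alternatives are the following processes.

**Assumption A.1 :** *$Z$ is the stationary reversible Markov process on $M$ with marginal distribution $\mu=\rho\,dx$ and Dirichlet form*

$$
\mathcal E(u)=\int\Gamma(u)\,dx+\frac12\iint[u(x)-u(y)]^2\,j(x,dy)\,dx,\qquad u\in H^1(M).
$$

*The coefficients $\rho$ and $A$ are as above. The nonnegative measure $j(x,dy)\,dx$ is symmetric and gives no mass to the diagonal, and $\sup_x j(x,M)<\infty$.*

We say that $Z$ *has jumps* if this measure is not zero. The jump sizes need not have a density.

Let $L$ be the generator of $Z$. Let $0=\nu_0<\nu_1\le\cdots$ be the eigenvalues of $-L$, and $\varphi_0=1,\varphi_1,\dots$ the eigenfunctions, orthonormal in $L^2(\mu)$. The $\varphi_i$ are the canonical variates of $(Z_0,Z_1)$, and $\lambda_i=e^{-\nu_i}$ are the canonical correlations.

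We use three standard facts. First, comparison with the diffusion part gives $\nu_i\ge c\,i^{2/m}$. Second, the jump part of $L$ is bounded on every $L^p$, so elliptic regularity gives $\|\varphi_i\|_{C^1}\le C(1+\nu_i)^K$ for some $K$. Third, the space $\mathcal P$ of finite linear combinations of the $\varphi_i$ is dense in $C(M)$. Indeed, for continuous $u$, the expansion of $e^{tL}u$ converges uniformly, and Duhamel's formula shows that $e^{tL}u\to u$ uniformly as $t\to0$.

### 2.2 A restriction in dimensions one and two

The processes $\varphi_i(Z_t)$ are autoregressions of order one (see [7], proposition 2.1). Our main result says that a reversible diffusion of low dimension cannot imitate this factor structure, even approximately. Let

$$
h_p(x_0,x_1,x_2)=\sum_{i=1}^p\varphi_i(x_0)\left[\varphi_i(x_2)-2\lambda_i\varphi_i(x_1)+\lambda_i^2\varphi_i(x_0)\right].
$$

**Theorem 2.1 :** *Let $d\in\{1,2\}$, and let $Z$ satisfy assumption A.1. Suppose that $m>d$, or that $m=d$ and $Z$ has jumps. Then there exist $p$ and $\eta>0$, depending on $Z$, such that*

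$$
E\,h_p(X_0,X_1,X_2)\ge\eta\quad\text{for every model in }\mathcal R_d, \tag{2.1}
$$

*whereas $E\,h_p(Z_0,Z_1,Z_2)=0$.*

When $m\ge d$, the only excluded case is the one where $Z$ is itself a $d$-dimensional diffusion.

The proof goes through electrical networks. A *network* is a finite connected simple graph with vertex set $V$, with $n_V\ge2$ vertices and $n_E$ edges. It carries symmetric conductances $c_{ab}$, positive on the edges and zero otherwise. We denote by $e_a$ the coordinate vectors of $\mathbf R^V$.

**Definition 2.1 :** *A network is $d$-realizable if, for every $\varepsilon>0$, there exist a state space $S$ of dimension $d$, a smooth positive definite $A$, a smooth map $U=(u_a):S\to\mathbf R^V$, probability measures $\omega_a$ and signed measures $r_a$, such that*

$$
\int\Gamma(\phi,u_b)\,dx=\sum_a c_{ab}\int\phi\,d(\omega_b-\omega_a)+\int\phi\,dr_b \tag{2.2}
$$

*for all $b\in V$ and all Lipschitz functions $\phi$, and*

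$$
\sum_a\int|U-e_a|\,d\omega_a+\sum_b\int(1+|U|)\,d|r_b|<\varepsilon. \tag{2.3}
$$

The measures $\omega_a$ play the role of electrodes. An electrode may be split into arbitrarily many pieces, so realizability in the plane does not force the graph to be planar. Euler's bound on the number of edges nevertheless survives.

**Proposition 2.1 :** *Let $d\in\{1,2\}$. Every bipartite $d$-realizable network satisfies $n_E\le d\,n_V$.*

**Proof.** See Appendix A. ■

This is an analytic counterpart of the counting arguments which exclude planar covers and planar emulators of certain graphs (see the survey [12, Hliněný (2010)]).

For a model in $\mathcal R_d$, we denote by $T$ the conditional expectation operator of $Y$ at horizon one. Norms are taken in $L^2$ of the stationary distribution of $Y$.

**Proposition 2.2 :** *Under the conditions of theorem 2.1, suppose that a sequence of models in $\mathcal R_d$ satisfies*

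$$
\|(T_n-\lambda_i)(\varphi_i\circ g_n)\|\to0\quad\text{for every }i\ge1. \tag{2.4}
$$

*Then some bipartite network with $n_E>d\,n_V$ is $d$-realizable.*

**Proof.** See Appendix B. ■

**Proof of theorem 2.1.** Since $T$ is self-adjoint,

$$
E\,h_p(X_0,X_1,X_2)=\sum_{i=1}^p\|(T-\lambda_i)(\varphi_i\circ g)\|^2. \tag{2.5}
$$

The same computation gives zero for $Z$. If (2.1) failed for every $p$ and $\eta$, the choice $p=n$, $\eta=1/n$ would provide a sequence satisfying (2.4). Propositions 2.1 and 2.2 would then contradict each other. ■

### 2.3 Dimension three and beyond

**Theorem 2.2 :** *Let $Z$ satisfy assumption A.1, and let $d\ge3$. For every $N$, the distribution of $(Z_0,\dots,Z_N)$ is a limit in total variation of distributions from $\mathcal R_d$. If $m\ge3$, it is also such a limit of distributions from $\mathcal R^{obs}$.*

**Proof.** See Appendix C. ■

**Remark 2.1 :** The proof joins chambers by tubes, an idea taken from [6] and [4]. What we add to this construction is the convergence in total variation, which is needed to handle arbitrary tests.

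## 3 Statistical Inference

### 3.1 A deviation bound without mixing

We observe $X_0,\dots,X_{N+1}$. For a function $h$ on $M^3$, let

$$
\bar h_N=\frac1N\sum_{t=0}^{N-1}h(X_t,X_{t+1},X_{t+2}).
$$

The class $\mathcal R_d$ contains arbitrarily slow processes, so $\bar h_N$ need not be close to its expectation. A one-sided bound still holds for the inequalities which are valid on the whole class. Let $\mathcal H_d$ be the set of continuous functions $h$ on $M^3$ such that $|h|\le1$ and $E\,h(X_0,X_1,X_2)\ge0$ for every model in $\mathcal R_d$.

**Theorem 3.1 :** *For every $h\in\mathcal H_d$, every model in $\mathcal R_d$, every $N\ge1$ and every $x>0$,*

$$
P\left(\bar h_N\le-x\right)\le\exp\left(-Nx^2/36\right).
$$

**Proof.** See Appendix D. ■

### 3.2 A consistent test

Let $h^{(1)},h^{(2)},\dots$ be dense in $\mathcal H_d$ for the uniform norm. For $\alpha\in(0,1)$, we reject $\mathcal R_d$ if, for some $l\ge1$,

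$$
\bar h^{(l)}_N<-6\sqrt{\frac{l+\log(1/\alpha)}{N}}. \tag{3.1}
$$

**Theorem 3.2 :** *Let $d\in\{1,2\}$.*

*i) For every $N$ and every model in $\mathcal R_d$, the test (3.1) rejects with probability at most $\alpha$.*

*ii) Its power tends to one against every process $Z$ satisfying the conditions of theorem 2.1.*

**Proof.** By theorem 3.1, the size is at most $\alpha\sum_{l\ge1}e^{-l}<\alpha$. By theorem 2.1, a positive multiple of $h_p-\eta$ belongs to $\mathcal H_d$ and has a negative mean under $Z$. Hence some $h^{(l)}$ has a negative mean under $Z$. Since $\nu_1>0$, the sampled process is ergodic, and almost surely (3.1) holds for all large $N$. ■

**Remark 3.1 :** The critical values are explicit, but the moment functions are not. The proof of theorem 2.1 gives no numerical value for $p$ or $\eta$. Theorem 3.2 is therefore an existence result.

### 3.3 Impossibility results

A test is a Borel function $\Phi$ of finitely many observations, with values in $[0,1]$. Its size is the supremum of $E\,\Phi$ over the null hypothesis.

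**Theorem 3.3 :**

*i) Let the null hypothesis be $\mathcal R_d$ with $d\ge3$, or $\mathcal R^{obs}$ with $m\ge3$. The power of any test against any process satisfying assumption A.1 is at most its size.*

*ii) Let the null hypothesis be $\mathcal D^{obs}$ with $m\ge2$. The power of any test against any stationary process with absolutely continuous finite dimensional distributions is at most its size.*

**Proof.** Part i) follows from theorem 2.2, since $E\,\Phi$ is continuous in total variation (see [15, Romano (2004)] for this principle). Part ii) is proved in Appendix E. ■

Part ii) covers the processes of assumption A.1, because $e^L$ is a Hilbert-Schmidt operator.

## 4 Applications

### 4.1 Detection of jumps

Suppose that the state is observed, and that $M$ is an interval when $m=1$. Table 4.1 summarizes theorems 3.2 and 3.3 for the alternatives which satisfy assumption A.1 and have jumps. "Testable" means that one test of level $\alpha$ is consistent against all of them. "Untestable" means that no test has power above its size against any of them.

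| Null hypothesis | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| reversible diffusion | testable | testable | untestable |
| diffusion | testable | untestable | untestable |

Table 4.1: Testability of the absence of jumps

For a bivariate series, such as a price and a volume, the reversible diffusion model can thus be refuted by jumps which are themselves reversible. With a third variable, this requires further restrictions on the coefficients.

### 4.2 Number of latent factors

Let $Z$ be a reversible diffusion of dimension $m\ge3$. By theorem 3.2, the hypothesis that the series is a function of one or two reversible diffusion factors is rejected with probability tending to one. By theorem 3.3, a valid test of three factors rejects with probability at most $\alpha$, however large $m$ and $N$ are. When the observation map is unrestricted, the data can show that at least three factors are needed, but never that four are.

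### 4.3 Limits of planar diffusions

Let $m=2$, and consider reversible diffusions on $M$ with a fixed density $\rho$ and arbitrary smooth positive definite matrices $A_n$. Suppose that their operators $T_n$ converge strongly to the operator of a process satisfying assumption A.1. By (2.1) and (2.5), the limit has no jumps. In comparison with [3], ellipticity is required of the limit only, and not uniformly along the sequence. In exchange, the form of the limit is restricted by assumption A.1.

## 5 Concluding Remarks

The scalar diagnostics for diffusions use the fact that a continuous path cannot pass a point without meeting it. In the plane, the corresponding fact is that currents cannot cross without mixing, and Euler's formula turns it into a restriction on the canonical decomposition. In dimension three, currents can avoid each other.

Several questions remain open. The first is to compute $p$ and $\eta$ for given alternatives. We have not treated noncompact state spaces, unbounded jump intensities or pure jump alternatives. Nor have we characterized the scalar jump-diffusions which two latent factors can imitate, that is, the case $m=1$, $d=2$.

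## A Proof of Proposition 2.1

We take a sequence of realizations with $\varepsilon\to0$ and omit its index. The constants $C$ depend only on the network. We write $\mathcal E(u,v)=\int\Gamma(u,v)\,dx$, and $V=V_1\cup V_2$ for the bipartition.

***i)* Functions of vanishing energy**

For every Lipschitz function $F$ on $\mathbf R^V$, (2.2) and (2.3) give

$$
\mathcal E(F(U),u_b)=\sum_a c_{ab}\,[F(e_b)-F(e_a)]+o(1). \tag{A.1}
$$

In particular, $\mathcal E(u_b)$ is bounded, and $\mathcal E(u_a,u_{a'})=-c_{aa'}+o(1)$ for $a\neq a'$. Consider the functions

$$
s=\sum_a u_a-1,\qquad u_a^-=\max(-u_a,0),\qquad \min(u_a,u_{a'})\quad(a\ne a',\ c_{aa'}=0). \tag{A.2}
$$

Each of them has the form $v=F(U)$, where $F$ vanishes at all the points $e_b$. Hence $\mathcal E(v,u_b)=o(1)$ for every $b$. Moreover,

$$
\mathcal E(s)=\sum_b\mathcal E(s,u_b),\qquad \mathcal E(u_a^-)=-\mathcal E(u_a^-,u_a),
$$

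and, for $v=\min(u_a,u_{a'})$, we have almost everywhere

$$
\Gamma(v)=\Gamma(v,u_a+u_{a'})-\Gamma(u_a,u_{a'}).
$$

Therefore all the functions (A.2) have energy $o(1)$.

Let $D$ be the sum of their absolute values. Put

$$
\kappa=\frac1{100\,n_V},\qquad W=\{D<\kappa\},\qquad \chi=(1-2D/\kappa)^+.
$$

Then $\chi$ has compact support in $W$, $\mathcal E(\chi)=o(1)$, and $\int(1-\chi)\,d\omega_a=o(1)$.

***ii)* Labels**

On $W$, all the coordinates of $U$ exceed $-\kappa$, and on each side of the bipartition at most one of them reaches $\kappa$. Let $q=\sum_{a\in V_1}u_a$.

At a point of $W\cap\{q>1/3\}$, exactly one $a\in V_1$ satisfies $u_a>1/4$, and the other coordinates in $V_1$ lie in $(-\kappa,\kappa)$. Since $|s|<\kappa$, the same holds for exactly one $b\in V_2$ at a point of $W\cap\{q<2/3\}$. These *labels* $a$ and $b$ are locally constant.

In the band $W\cap\{1/3<q<2/3\}$, both labels are defined. They are adjacent, because $\min(u_a,u_b)>\kappa$. Every other coordinate coincides there with its minimum with $u_a$ or $u_b$, whichever is on its side, and hence with one of the functions (A.2). The gradients of $u_a-q$ and $u_b+q$ are linear combinations of $\nabla s$ and of the gradients of these other coordinates. On the band, define

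$$
R=|\Gamma(q,u_a-q)|+|\Gamma(q,u_b+q)|+\sum_{a'\ne a,b}|\Gamma(q,u_{a'})|.
$$

By the Cauchy-Schwarz inequality, the integral of $R$ over the band is $o(1)$.

By Sard's theorem and the coarea formula, we can choose $\theta\in(1/3,2/3)$, a regular value of $q$ and of $q|_{\partial S}$, such that

$$
\int_\Sigma\frac{R}{|\nabla q|}\,d\ell=o(1),\qquad \Sigma=W\cap\{q=\theta\}. \tag{A.3}
$$

Here $d\ell$ is the length measure if $d=2$, and the counting measure if $d=1$.

***iii)* Currents between clusters**

We call *clusters* the connected components of $W\cap\{q>\theta\}$ and of $W\cap\{q<\theta\}$. Those of the first kind carry a label in $V_1$, and those of the second kind a label in $V_2$. By (2.3), the clusters with label $a$ have total $\omega_a$-mass $1-o(1)$.

Each point of $\Sigma$ has exactly one cluster on each side. Let $I(K,K')\ge0$ be the integral of $\chi\Gamma(q)/|\nabla q|$ over the part of $\Sigma$ which lies between $K$ and $K'$. Let $I(K,b)$ be the sum of $I(K,K')$ over the clusters $K'$ with label $b$.

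Take a cluster $K$ with label $a\in V_1$, and $b\in V_2$. We apply (2.2) to the Lipschitz function

$$
\phi=\chi\,1_K\min\{(q-\theta)/\delta,\,1\},
$$

and let $\delta\to0$. This gives

$$
\int_K\Gamma(\chi,u_b)\,dx+\int_{\Sigma\cap\partial K}\chi\frac{\Gamma(q,u_b)}{|\nabla q|}\,d\ell
=\sum_{a'}c_{a'b}\int_K\chi\,d(\omega_b-\omega_{a'})+\int_K\chi\,dr_b. \tag{A.4}
$$

Up to an error of at most $R$, the quantity $\Gamma(q,u_b)$ equals $-\Gamma(q)$ where the second label is $b$, and zero elsewhere. So the boundary term of (A.4) is $-I(K,b)$, with an error whose absolute values sum over $K$ to $o(1)$ by (A.3).

The absolute values of the first term sum to at most $\mathcal E(\chi)^{1/2}\mathcal E(u_b)^{1/2}=o(1)$. The right-hand side is $-c_{ab}\,\omega_a(K)$, with a total absolute error of at most

$$
|r_b|(S)+C\int(1-\chi)\,d\omega_a+C\sum_{a'\ne a}\omega_{a'}(\text{clusters with label }a)=o(1).
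$$

We obtain

$$
\sum_{K\text{ with label }a}\left|I(K,b)-c_{ab}\,\omega_a(K)\right|=o(1). \tag{A.5}
$$

Replacing $q-\theta$ by $\theta-q$ in $\phi$ proves (A.5) for $a\in V_2$ and $b\in V_1$.

***iv)* Euler's formula**

For clusters $K$ and $K'$ with adjacent labels $a$ and $b$, set

$$
t(K,K')=\frac{I(K,K')}{c_{ab}},\qquad w(K)=\max_{b'\text{ adjacent to }a}\frac{I(K,b')}{c_{ab'}}.
$$

Then $t(K,K')\le\min\{w(K),w(K')\}$. By (A.5),

$$
\sum_{\{K,K'\}}t(K,K')=n_E+o(1),\qquad \sum_K w(K)=n_V+o(1).
$$

For $\tau>0$, the pairs with $t(K,K')>\tau$ form a simple bipartite graph on the finite set $\{K:w(K)>\tau\}$.

If $d=1$, its degrees are at most two. If $d=2$, it can be drawn in $S$ without crossings. To see this, choose for each pair a point of their common interface which is interior to $S$. Join the chosen points of each cluster by a tree inside that cluster, and contract the trees. Now $S$ embeds in the torus, where Euler's formula shows that a simple bipartite graph has at most twice as many edges as vertices. In both cases,

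$$
\#\{\{K,K'\}:t(K,K')>\tau\}\le d\ \#\{K:w(K)>\tau\}.
$$

Integrating over $\tau>0$ gives $n_E\le d\,n_V+o(1)$. ■

## B Proof of Proposition 2.2

We first isolate a network inside $Z$ by weighting its Dirichlet form. We then transfer the weight and the potentials to the approximating diffusions.

***i)* The graph**

We choose a graph $H_0$ which has a drawing in $\mathbf R^m$ with straight edges and no crossing, and a set $V_*$ of its vertices. If $V_*$ is not empty, we form $H$ by adding a vertex $*$ adjacent to the elements of $V_*$. Otherwise $H=H_0$, and everything concerning $*$ is omitted below.

| Case | $H_0$ | $V_*$ | $(n_V,n_E)$ for $H$ |
|---|---|---|---|
| $d=1$, $m\ge2$ | $K_{2,3}$ | empty | $(5,6)$ |
| $d=2$, $m\ge3$ | $K_{3,7}$ | empty | $(10,21)$ |
| $d=m=1$ | path with 5 vertices | vertices 1, 3, 5 | $(6,7)$ |
| $d=m=2$ | $K_{2,7}$ | the 7 vertices of degree 2 | $(10,21)$ |

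Here $K_{k,l}$ is the complete bipartite graph. In each case $H$ is connected and bipartite, and $n_E>d\,n_V$.

We thicken the drawing of $H_0$ into a connected Lipschitz domain $\Omega$. It consists of disjoint small balls $B_a$ around the vertices, joined by disjoint thin cylindrical tubes along the edges.

If $V_*$ is not empty, $Z$ has jumps. There then exist a closed ball $B_*$ interior to $M$ and an interior point $x_0\notin B_*$ which is a Lebesgue point of $\beta(x)=j(x,B_*)$, with $\beta(x_0)>0$. If $V_*$ is empty, $x_0$ is any interior point.

For small $r>0$, let $\Omega_r=x_0+r\Omega$. We fix a continuous probability density with compact support inside each ball. For $a\ne*$, let $\omega_a$ be the image of the corresponding measure under $z\mapsto x_0+rz$. The measure $\omega_*$ is not rescaled.

***ii)* The weight**

For a bounded measurable $\psi\ge0$, let

$$
\mathcal E^\psi(u)=\int\psi^2\,\Gamma(u)\,dx+\frac12\iint\psi(x)\psi(y)[u(x)-u(y)]^2j(x,dy)\,dx.
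$$

On $\Omega$, put $w=1$ in the tubes, $w=r^{-1/2}$ in the balls $B_a$ with $a\in V_*$, and $w=r^{-1/4}$ in the other balls. Define

$$
\psi_r(x_0+rz)=r^{1-m/2}w(z)\ \text{ for }z\in\Omega,\qquad \psi_r=r^{-(m+1)/2}\ \text{ on }B_*,
$$

and $\psi_r=0$ elsewhere. We use the variable $z$ on $\Omega_r$. The form $\mathcal E^{\psi_r}(u)$ is then the sum of four nonnegative terms:

1. $\int_\Omega w^2\,\nabla u'A(x_0+rz)\nabla u\,dz$;
2. $r^{-(m+1)}$ times the diffusion and jump energies inside $B_*$;
3. the jumps inside $\Omega_r$, which contribute at most $Cr\|u\|^2_{L^2(\Omega)}$;
4. $\int_\Omega r^{1/2}w(z)\int_{B_*}[u(z)-u(y)]^2j(x_0+rz,dy)\,dz$.

In the last term, $r^{1/2}w$ equals one on the balls indexed by $V_*$, and tends uniformly to zero elsewhere.

Let $\bar u$ be the mean of $u$ on $B_*$, or on $\Omega$ if $V_*$ is empty. The symmetry of the jump measure, the bound on the intensity and Poincaré's inequality give

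$$
\int_\Omega\int_{B_*}[u(y)-\bar u]^2j(x_0+rz,dy)\,dz\le Cr^{-m}\int_{B_*}(u-\bar u)^2dy\le Cr\,\mathcal E^{\psi_r}(u). \tag{B.1}
$$

Moreover $\beta(x_0+rz)$ is bounded and tends to $\beta(x_0)>0$ in $L^1(\Omega)$. Thus the fourth term, together with (B.1) and Poincaré's inequality on $\Omega$, controls the difference between $\bar u$ and the mean of $u$ on $\Omega$. Uniformly for small $r$, we get

$$
\|u-\bar u\|^2_{H^1(\Omega)}+\|u-\bar u\|^2_{H^1(B_*)}\le C\,\mathcal E^{\psi_r}(u). \tag{B.2}
$$

***iii)* The limiting network**

For an edge $ab$ of $H_0$, let $c_{ab}\in(0,\infty)$ be the minimum of $\int\nabla u'A(x_0)\nabla u\,dz$ over its tube, subject to $u=1$ on $B_a$ and $u=0$ on $B_b$. For $a\in V_*$, let $c_{a*}=\beta(x_0)|B_a|$. This defines a network on $H$. Consider the equations

$$
\mathcal E^\psi(u_b,\phi)=\sum_a c_{ab}\int\phi\,d(\omega_b-\omega_a)\ \text{ for all }\phi,\qquad\int u_b\,d\omega_b=1. \tag{B.3}
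$$

For $\psi=\psi_r$, inequality (B.2) shows that they have a unique solution in $H^1(\Omega)\oplus H^1(B_*)$. Its norm and its energy are bounded as $r\to0$. Every weak limit is constant on each ball, since the weights of the balls tend to infinity.

Take $\phi$ constant on each ball. The terms of (B.3) with diverging weights then vanish identically. The remaining terms pass to the limit, by (B.1) and Rellich's theorem. In each tube, the limit therefore minimizes the energy for its end values. Its values $u(a)$ on the balls satisfy

$$
\sum_{\{a,a'\}}c_{aa'}[u(a)-u(a')][\phi(a)-\phi(a')]=\sum_a c_{ab}[\phi(b)-\phi(a)],\qquad u(b)=1.
$$

Since $H$ is connected, the only solution is $u(a)=1_{a=b}$. Given $\varepsilon>0$, we can therefore fix $r$ such that $U=(u_b)$ satisfies

$$
\sum_a\int|U-e_a|\,d\omega_a<\varepsilon/2. \tag{B.4}
$$

***iv)* Reduction to finitely many canonical variates**

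We make three successive approximations, each of which preserves (B.4).

First, replace the value zero of $\psi_r$ by $\delta>0$, and solve (B.3) in $H^1(M)$. By (B.2), the energies are bounded as $\delta\to0$. For a fixed $\phi\in H^1(M)$, the added part of the energy of $\phi$ tends to zero. By the Cauchy-Schwarz inequality, so does the added part of $\mathcal E^\psi(u_b,\phi)$. Every $H^1$ function on $\Omega_r\cup B_*$ extends to $M$. Hence the solutions converge in $L^2(\Omega_r\cup B_*)$ to the previous ones. We fix a small $\delta$.

Second, approximate this weight almost everywhere by elements of $\mathcal P$ which lie between two fixed positive constants. The forms are uniformly coercive modulo constants, so the solutions converge in $H^1(M)$ by dominated convergence. We may thus assume that $\psi\in\mathcal P$ and $\psi>0$.

Third, put $f_b=\psi u_b$, and let $k_a=d\omega_a/d\mu$, a continuous function. For $\phi\in C^1(M)$, expanding the diffusion and jump terms gives

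$$
\mathcal E^\psi(u_b,\phi)=\mathcal E(f_b,\psi\phi)-\mathcal E(\psi,f_b\phi).
$$

By (B.3), $f_b$ belongs to the domain of $L$, and the function

$$
\zeta_b=f_bL\psi-\psi Lf_b-\sum_a c_{ab}(k_b-k_a)
$$

is zero. We now replace $f_b$ by a long partial sum of its expansion in the $\varphi_i$, and redefine $u_b=f_b/\psi$ and $\zeta_b$ accordingly. The partial sums converge in the graph norm of $L$. So we obtain $f_b\in\mathcal P$ such that

$$
\sum_a\int|U-e_a|\,k_a\,d\mu+\sum_b\int(1+|U|)\,|\zeta_b|\,d\mu<\varepsilon. \tag{B.5}
$$

All the integrands in (B.5) are continuous.

***v)* Transfer to the diffusions**

Let $S_n$, $A_n$, $\mu_n=\rho_n\,dx$ and $L_n$ describe the $n$-th model. Taking means in (2.4) gives $\int\varphi_i\circ g_n\,d\mu_n\to0$ for $i\ge1$. Since $\mathcal P$ is dense in $C(M)$, the image of $\mu_n$ under $g_n$ converges weakly to $\mu$.

Choose $\gamma>0$ such that $(\gamma-L)\psi>0$ on $M$. For $f$ equal to $\psi$ or to one of the $f_b$, let

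$$
f^{(n)}=(\gamma-L_n)^{-1}\left[((\gamma-L)f)\circ g_n\right].
$$

The resolvent is obtained by applying to $T_n$ the function $t\mapsto1/(\gamma-\log t)$, which is continuous on $[0,1]$. By (2.4) and the spectral theorem,

$$
\|f^{(n)}-f\circ g_n\|\to0,\qquad \|L_nf^{(n)}-(Lf)\circ g_n\|\to0. \tag{B.6}
$$

As $\gamma(\gamma-L_n)^{-1}$ is a Markov operator, $f^{(n)}$ and $L_nf^{(n)}$ are uniformly bounded, and $\psi^{(n)}$ is uniformly bounded away from zero. Applying $e^{\delta_nL_n}$ with $\delta_n>0$ small enough preserves all these properties. It also makes the functions smooth, with the reflecting boundary condition.

On $S_n$, we take the matrix $(\psi^{(n)})^2A_n$, the functions $u_b^{(n)}=f_b^{(n)}/\psi^{(n)}$, and the probability measures proportional to $(k_a\circ g_n)\,\mu_n$. Their normalizing constants tend to one. We have

$$
-\operatorname{div}\left((\psi^{(n)})^2A_n\nabla u_b^{(n)}\right)=\rho_n\left(f_b^{(n)}L_n\psi^{(n)}-\psi^{(n)}L_nf_b^{(n)}\right),
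$$

with no flux through the boundary. By (B.6), the remainder $r_b$ defined by (2.2) has a $\mu_n$-density whose $L^2$ distance to $\zeta_b\circ g_n$ tends to zero. Using the weak convergence above, the left-hand side of (2.3) converges to the left-hand side of (B.5). The network is therefore $d$-realizable. ■

## C Proof of Theorem 2.2

For two stationary Markov chains, the total variation distance between the distributions of $N+1$ consecutive values is at most $2N+1$ times the distance for two consecutive values. We use this bound repeatedly.

***i)* Approximation by a finite chain**

Take the cubes of a grid of mesh $\delta$ which lie in the interior of $M$, and attach each remaining point to a nearest cube. This partitions $M$ into $n=O(\delta^{-m})$ cells $C_a$ of diameter $O(\delta)$.

Let $\Pi$ be the conditional expectation given the cell, and $\tau=\sqrt\delta$. On the range of $\Pi$, the operator

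$$
Q=\tau^{-1}\left(\Pi e^{\tau L}-\mathrm{Id}\right)
$$

generates a reversible chain. Its masses are $\mu(C_a)$, and its conductances are $c_{ab}=\tau^{-1}P(Z_0\in C_a,Z_\tau\in C_b)$.

Since $\|\Pi\varphi_i-\varphi_i\|=O(\delta)$, we have $(Q+\nu_i)\Pi\varphi_i\to0$. Hence $e^Q\Pi\to e^L$ strongly as $\delta\to0$.

By the min-max principle, the $i$-th eigenvalue of $e^{2Q}$ is at most

$$
\exp\left[-2(1-e^{-\tau\nu_i})/\tau\right]\le e^{-\nu_i}+e^{-1/\tau}.
$$

The left-hand side tends to $e^{-2\nu_i}$, and $ne^{-1/\tau}\to0$. Thus $\limsup\|e^Q\Pi\|_{HS}\le\|e^L\|_{HS}$, and the convergence holds in Hilbert-Schmidt norm. It is therefore enough to approximate, for a fixed $\delta$, the Markov chain with operator $e^Q\Pi$.

***ii)* Chambers and tubes**

In a state space $S$ of dimension $d\ge3$, take $n$ disjoint closed interior cubes $B_a$. Join each pair with $c_{ab}>0$ by a thin tube. Since $d\ge3$, the tubes can be made disjoint and kept away from the other cubes, with a Lipschitz union.

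Let $\rho_0$ be a density which is smooth and positive on each cube and gives it mass $\mu(C_a)$. Define $\rho_\varepsilon=\rho_0$ on the cubes and $\rho_\varepsilon=\varepsilon^2$ elsewhere. Let $A_\varepsilon$ be the identity multiplied by $\varepsilon^{-1}$ on the cubes, by $\varepsilon$ outside the cubes and tubes, and on each tube by the constant which gives it conductance $c_{ab}$. We divide both coefficients by $\int\rho_\varepsilon$, which tends to one.

Test functions which are constant on each cube show that the first $n$ eigenvalues of the form are bounded as $\varepsilon\to0$. For the corresponding normalized eigenfunctions, Poincaré's inequality gives

$$
\varepsilon^2\int_S u^2\le C\varepsilon^2\left(\int_S|\nabla u|^2+\int_{\cup B_a}u^2\right)=O(\varepsilon).
$$

Along subsequences, they converge in $L^2$ on the cubes to constants. Testing their equations with functions constant on the cubes, as in Appendix B, shows that the limits are eigenvectors of $-Q$ for the limiting eigenvalues. These $n$ limits are orthonormal, so they form a basis.

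To bound the other eigenvalues, let $u$ have zero mean on each cube. Let it also be orthogonal to the first $i$ nonconstant Neumann eigenfunctions of the Laplacian on each cube and on $S$. These are at most $n+(n+1)i$ linear conditions. By Weyl's bound, they imply

$$
\int\rho_\varepsilon u^2\le C\varepsilon(1+i)^{-2/d}\int\nabla u'A_\varepsilon\nabla u.
$$

Thus the eigenvalues beyond the first $n$ make a vanishing contribution to the Hilbert-Schmidt norm of the transition operator.

It follows that the distribution of $(Y_0,Y_1)$ converges in total variation. In the limit, the two cubes are drawn from the finite chain, and the two positions are then drawn independently from $\rho_0$ within these cubes.

For a fixed $\varepsilon$, we finally approximate the coefficients almost everywhere by smooth ones, within fixed positive bounds. The eigenvalues and spectral projections converge, and a common Weyl bound controls the remainder. So the distributions of $(Y_0,Y_1)$ converge again in total variation.

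***iii)* The observation map**

Choose a Borel map $g$ which sends the conditional distribution on $B_a$ to $\mu(\cdot\mid C_a)$. The limiting observed chain then has operator $e^Q\Pi$, which proves the first statement.

If $m\ge3$, take $S=M$ and $g=\mathrm{Id}$. Let the $B_a$ be slightly shrunken grid cubes, with $\rho_0$ proportional to $\rho$ on each of them. The additional error is at most $(N+1)\,\mu(M\setminus\cup B_a)$, which can be made arbitrarily small. ■

## D Proof of Theorem 3.1

Fix a model in $\mathcal R_d$, with stationary distribution $\pi=\rho\,dx$ and Dirichlet form $\mathcal E$. Let $G(y)=E[h(X_0,X_1,X_2)\mid Y_0=y]$.

***i)* Weighting preserves the null hypothesis**

Let $\psi>0$ be smooth, with $\|\psi\|=1$. The coefficients $(\psi^2A,\psi^2\rho)$ and the same map $g$ define another model in $\mathcal R_d$. Under it, $h$ has a nonnegative mean.

The new diffusion has the same volatility and the same direction of reflection, and its drift is increased by $2\rho^{-1}A\nabla\log\psi$. Compare it on $[0,2]$ with the original dynamics started from $\psi^2\pi$. By Girsanov's theorem, the relative entropy is $2\mathcal E(\psi)$. Pinsker's inequality gives

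$$
\int\psi^2G\,d\pi\ge-2\,\|\psi\|\,\mathcal E(\psi)^{1/2}. \tag{D.1}
$$

By homogeneity, and by using $(\psi^2+\delta)^{1/2}$ with $\delta\to0$, (D.1) holds for every smooth $\psi$.

***ii)* An exponential moment**

We now use the Feynman-Kac argument of [9, Guillin-Léonard-Wu-Yao (2009)], in discrete time. Let $\psi\in L^2(\pi)$ have norm one, and put $D=\langle\psi,\psi-T\psi\rangle$. The spectral theorem gives $\mathcal E(T\psi)\le D$ and $\|\psi-T\psi\|^2\le D$. Applying (D.1) to the smooth function $T\psi$, and using $|G|\le1$, we get

$$
\int\psi^2G\,d\pi\ge-4\sqrt D.
$$

For $\varepsilon>0$, Jensen's inequality then yields

$$
\langle\psi,T\psi\rangle\le e^{-D}\le e^{4\varepsilon^2-4\varepsilon\sqrt D}\le e^{4\varepsilon^2}\int\psi^2e^{\varepsilon G}\,d\pi.
$$

Hence the operator $K=T^{1/2}e^{-\varepsilon G}T^{1/2}$ has norm at most $e^{4\varepsilon^2}$, and

$$
E\exp\left(-\varepsilon\sum_{t=0}^{N-1}G(Y_t)\right)=\langle1,K^N1\rangle\le e^{4\varepsilon^2N}.
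$$

***iii)* Conclusion**

Let $\Delta_t=h(X_t,X_{t+1},X_{t+2})-G(Y_t)$. The even terms and the odd terms form two martingale difference sequences. Conditionally on the past, each term lies in an interval of length two. Hoeffding's lemma and the Cauchy-Schwarz inequality give

$$
E\exp\left(-\varepsilon\sum_{t=0}^{N-1}\Delta_t\right)\le e^{\varepsilon^2N}.
$$

By Hölder's inequality with exponents $3/2$ and $3$, we obtain $E\exp(-\varepsilon N\bar h_N)\le e^{9\varepsilon^2N}$. Markov's inequality with $\varepsilon=x/18$ ends the proof. ■

## E Proof of Theorem 3.3 ii)

Let $(\xi_t)$ be the alternative, and let $\Phi$ depend on $N+1$ observations. We extend $\Phi$ by zero outside $M^{N+1}$ and fix $\gamma>0$. We construct a diffusion which circulates through a long sample of $\xi$.

***i)* A circulating process**

Let $B$ be the closed unit ball of $\mathbf R^{m-1}$. For an integer $\ell$, let $\mathcal C=(\mathbf R/\ell\mathbf Z)\times B$, with coordinates $(\theta,w)$. Let $p(w)$ be a smooth density on $\mathbf R^{m-1}$, positive exactly in the interior of $B$.

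Start a process $Y=(\theta,w)$ from the density $p/\ell$, with generator

$$
\partial_\theta+\varepsilon p^{-1}\operatorname{div}(p\nabla\cdot),
$$

and stop it as soon as $|w|\ge1-\kappa$. Choose $\ell$ large, then $\kappa$ small, then $\varepsilon$ small. With probability at least $1-\gamma$, the process is not stopped by time $N$, and there is an integer $0\le I\le\ell-N-1$ such that

$$
\theta_t-I-t\in[\kappa,1-\kappa],\qquad t=0,\dots,N.
$$

On this event, put $\zeta_t=(\theta_t-I-t,w_t)$. Otherwise, put $I=0$ and $\zeta_t=0$.

***ii)* Embedding in $M$**

Draw $\xi_0,\dots,\xi_{\ell-1}$ independently of $Y$. For small $\delta$, with probability at least $1-\gamma$, the cylinders $\xi_i+\delta([0,1]\times B)$ are disjoint and interior to $M$. In that case there is a smooth embedding $F$ of $\mathcal C$ in the interior of $M$ such that

$$
F(i+s,w)=\xi_i+\delta(s,w),\qquad s\in[\kappa,1-\kappa].
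$$

To construct it, join each cylinder to the next one by a thin tube. Until the loop is closed, the obstacles are disjoint closed topological balls, which do not disconnect the interior of $M$ since $m\ge2$. The cross sections can be matched because all the prescribed pieces preserve orientation.

Transport by $F$ the density $p/\ell$, the Dirichlet form with matrix $(\varepsilon p/\ell)\,\mathrm{Id}$ and the current $(p/\ell)\,\partial_\theta$. Extended by zero, they give smooth $\rho_0$, $A_0$ and $J$ on $M$, with $\operatorname{div}J=0$.

Let $\chi\ge0$ be smooth and vanish exactly on $F(\{|w|\le1-\kappa\})$. After a common normalization, the coefficients

$$
(\rho_0+\varepsilon'\chi,\ A_0+\varepsilon'\chi\,\mathrm{Id},\ J)
$$

define an element of $\mathcal D^{obs}$. Its generator coincides with that of $F(Y)$ where $\chi=0$. For small $\varepsilon'$, its observations can be coupled to equal $(\xi_{I+t}+\delta\zeta_t)_{t\le N}$ with probability at least $1-2\gamma$.

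***iii)* Conclusion**

For each such sample of $\xi$, the size of $\Phi$ is at least

$$
E\left[\Phi\left((\xi_{I+t}+\delta\zeta_t)_{t\le N}\right)\mid\xi\right]-2\gamma.
$$

Averaging over $\xi$, it is at least $E\,\Phi((\xi_{I+t}+\delta\zeta_t)_{t\le N})-3\gamma$.

The variables $(I,\zeta)$ are bounded and independent of $\xi$, and they do not depend on $\delta$. By stationarity and the continuity of translations in $L^1$, this expectation tends to $E\,\Phi(\xi_0,\dots,\xi_N)$ as $\delta\to0$. Since $\gamma$ is arbitrary, the power is at most the size. ■
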